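# The $T^{2/3}$ Barrier for Oracle-Efficient Transductive Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial contextual bandits in which the contexts are announced in advance and the policy class is accessed through an optimization oracle. With $K$ actions, $N$ policies and $T$ rounds, exponential weights has regret $O(\sqrt{KT\log N})$. It has been asked since 2016 whether polynomially many oracle calls suffice for this rate. We show that they do not. Against an adaptive adversary, every learner making $\mathrm{poly}(T)$ calls has regret $\Omega(T^{2/3-\varepsilon}(K\log N)^{1/3})$ for every $\varepsilon>0$, already when $\log N$ is of order $\log^2T$. Up to the factor $T^{\varepsilon}$, this matches what one call per round achieves. If only the set of contexts is announced, the lower bound rises to $T^{3/4-\varepsilon}$, which again matches the known upper bound. Both results come from a recursive policy class in which random decoys answer every query about the future at least as well as the good policy does.

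## 1 Introduction

In the adversarial contextual bandit problem (Auer et al., 2002), a learner competes with a class $\Pi$ of at most $N$ policies, each mapping contexts to $K$ actions. In round $t$ it sees a context $x_t$, plays an action $A_t$, and observes only the entry $\ell_t(A_t)$ of a loss vector $\ell_t\in[0,1]^K$. The adversary is *adaptive* if $\ell_t$ may depend on $A_1,\dots,A_{t-1}$, and *oblivious* otherwise. The regret is
$$\mathrm{Reg}_T=\max_{\pi\in\Pi}\ \mathbb E\sum_{t=1}^T\big[\ell_t(A_t)-\ell_t(\pi(x_t))\big].$$
The Exp4 algorithm guarantees $O(\sqrt{KT\log N})$, but it keeps one weight per policy. An *oracle-efficient* learner instead makes polynomially many calls to a routine that returns the best policy for a given list of contexts and losses. When future contexts are unknown, such learners cannot in general obtain useful guarantees (Hazan and Koren, 2016).

**Transductive Contextual Bandits.** One way around this obstruction is to announce the contexts beforehand. Syrgkanis et al. (2016a) assume that the *set* of $d\le T$ contexts is known. They obtain regret $O(d^{1/4}\sqrt{KT\log N})$ against adaptive adversaries, and ask whether oracle-based algorithms can attain the optimal rate. When the whole *sequence* is known, Syrgkanis et al. (2016b) obtain $O((KT)^{2/3}(\log N)^{1/3})$, building on the relaxations of Rakhlin and Sridharan (2016). Banihashem et al. (2023) sharpen that method to $O(T^{2/3}(K\log N)^{1/3})$, stating their result for i.i.d. contexts. With full information and a known sequence, the optimal rate $\sqrt{T\log N}$ is attainable efficiently (Cesa-Bianchi and Shamir, 2011). We know of no lower bound that prevents the same under bandit feedback.

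We answer the question negatively in both transductive models. The exponent $2/3$ is optimal for a known sequence against adaptive adversaries, and the exponent $3/4$ is optimal for a known set.

### 1.1 Challenges and Solutions

**Hiding a policy on a known domain.** The learner may put arbitrary weights on future contexts, and it has enough calls to solve convex programs over the convex hull of $\Pi$. We can hide the future behavior of a policy behind many random decoys, and hide those decoys behind still more. Each link of such a chain adds to $\log N$, however, so a chain alone cannot beat the statistical rate. Our remedy is *dilution*: a hidden set is displayed only on a random fraction of the coordinates, against a random background. The diluted set can be hidden behind far fewer decoys. Alternating the two operations multiplies the number of hidden labels at each level, while $\log N$ grows additively.

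**Exploiting bandit feedback.** On $n$ contexts, the construction yields a policy that knows hidden labels on about $\sqrt n$ of them. It also hides which contexts these are. We repeat each context about $\sqrt n$ times and offer a risky action, which the adversary neutralizes as soon as the learner tries it. Trying it costs a constant in expectation. Ignoring it concedes a constant in expectation to the hidden policy. The regret is therefore about $n$ over $n^{3/2}$ rounds.

**Contributions.** We construct a policy class (Section 3) whose oracle can be simulated without the information the learner needs (Proposition 7). From it we derive the $T^{2/3-\varepsilon}$ lower bound, with the matching dependence on $K$ and $\log N$ (Theorem 8). The same class gives a $d^{1/4-\varepsilon}\sqrt T$ lower bound for a known set, and a $T^{1/2-\varepsilon}$ mistake lower bound for realizable transductive classification (Theorem 10). All bounds apply to randomized, improper learners with unlimited computation between calls.

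## 2 Ingredients for Hiding a Policy from the Oracle

Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. Fix integers $m\ge2$ and $n\ge1$ and a real number $\lambda\ge\log(2n)$. Set
$$f=80m,\qquad s=240m\lambda,\qquad \kappa=5ms.\tag{1}$$
Every index set $S$ below has at most $n$ elements. For a nonempty $A\subseteq\{\pm1\}^S$, write $h_A(\theta)=\max_{z\in A}\langle\theta,z\rangle$.

### 2.1 Ingredient 1: The Decoys

We first need a scale on which to compare answers to a query $\theta$. For $v\in[-1,1]^S$, let $\mu_v$ be the product law on $\{\pm1\}^S$ with mean $v$. Define
$$D(v)=\mathrm{KL}(\mu_v\|\mu_0),\qquad \Lambda_r(\theta)=\max\{\langle\theta,v\rangle: D(v)\le r\}.$$
The function $D$ is convex and additive over coordinates, and $\|v\|^2/2\le D(v)\le\|v\|^2$. The quantity $\Lambda_r$ is nondecreasing in $r$, and for any partition $S=S_1\cup S_2$,
$$\Lambda_r(\theta)\le\sqrt{2r}\,\|\theta\|,\qquad \Lambda_r(\theta|_{S_1})+\Lambda_{r'}(\theta|_{S_2})\le\Lambda_{r+r'}(\theta).\tag{2}$$

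**Definition 1.** A random nonempty set $A\subseteq\{\pm1\}^S$ is *$(r,\beta)$-light* if $\mathbb P(h_A(\theta)>\Lambda_r(\theta))\le\beta$ for every fixed $\theta\in\mathbb R^S$.

A uniform sign vector reaches $\Lambda_r(\theta)$ with probability roughly $e^{-r}$.

**Lemma 2.** Let $g\sim\mu_0$ and $\theta\in\mathbb R^S$.

1. For $r\ge0$, we have $\mathbb P(\langle\theta,g\rangle>\Lambda_r(\theta))\le e^{-r}$.
2. For $0\le r\le\kappa-1$, we have $\mathbb P(\langle\theta,g\rangle\ge\Lambda_r(\theta))\ge e^{-r-s-1}/(2n)$.

A *decoy list of level $r$* consists of $\lfloor e^{r+2s}\rfloor$ independent uniform sign vectors.

**Proposition 3.** Let $G$ be a decoy list of level $r\in[0,\kappa-1]$.

1. $G$ is $(r+3s,e^{-s})$-light.
2. With probability at least $1-e^{-\lambda}$, we have $h_G(\theta)\ge\Lambda_r(\theta)$ for all $\theta$ simultaneously.

Part 2 lets a list hide an unknown $(r,\beta)$-light set, even from queries that depend on the list. Part 1 lets the list itself be hidden until it is needed. Entropy thresholds of this kind for random sign polytopes go back to Dyer et al. (1992); see also Giannopoulos and Hartzoulaki (2002). Appendix A proves the version we need.

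### 2.2 Ingredient 2: Dilution

Draw independent uniform colors $\chi(i)\in[f]$ and background signs $b(i)\in\{\pm1\}$ for $i\in S$. For a color $a$, a sign vector $z$ and a set $A$, define
$$M_a(z)_i=\begin{cases}z_i&\text{if }\chi(i)=a,\\ b(i)&\text{otherwise,}\end{cases}\qquad M(A)=\{M_a(z):a\in[f],\ z\in A\}.$$

**Proposition 4.** If $A$ is $(\kappa,\beta)$-light and independent of $(\chi,b)$, then $M(A)$ is $\big(s,\ f(\beta+2e^{-\lambda})\big)$-light.

Dilution thus divides the level by $5m$, and each member of $M(A)$ still displays a member of $A$ on a $1/(80m)$ fraction of the coordinates. These two factors have the same order, which is what makes our exponents sharp. Since $M(A)$ includes every color, it does not reveal which color the good policy uses.

## 3 The Hard Policy Class

Fix $L\ge1$ and take $n=(mf)^L$. The contexts are $1,\dots,n$, and a policy is a vector in $\{\pm1\}^n$.

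The interval $[n]$ has depth $0$. Each interval of depth less than $L$ is cut into $m$ consecutive children of equal length. The $m^L$ intervals of depth $L$ are called *stages*, and each has length $f^L$. We write $J^+$ for the union of the later siblings of an interval $J$. Put $\kappa_j=5(m-j)s$ for $0\le j\le m$, so that $\kappa_0=\kappa$.

**Algorithm 1 (sampling the class).**

1. For each interval $J$ of depth $l\ge1$, say the $j$th child of its parent, independently draw the *data of $J$*:
   - uniform colors $\chi_l(i)$ and signs $b_l(i)$ for $i\in J$, which define dilution maps $M_{J,a}$ and $M_J$;
   - a uniform color $\alpha_J\in[f]$;
   - a decoy list $G_J$ of level $\kappa_j$ on $J^+$ (just the empty vector if $j=m$);
   - if $J$ is a stage, uniform labels $y_i\in\{\pm1\}$ for $i\in J$.
2. For each stage $J$, set $\tau_J=y|_J$ and $\Pi_J=\{\tau_J,-\tau_J\}$.
3. Working upward, write $\rho_J=M_{J,\alpha_J}(\tau_J)$. For an interval $I$ with children $J_1,\dots,J_m$, set
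$$\tau_I=(\rho_{J_1},\dots,\rho_{J_m}),\qquad \Pi_I=\bigcup_{j=1}^m\Pi_{I,j},$$
$$\Pi_{I,j}=\{(\rho_{J_1},\dots,\rho_{J_{j-1}})\}\times M_{J_j}(\Pi_{J_j})\times G_{J_j}.$$
4. Output the class $\Pi=\Pi_{[n]}$ and the *planted policy* $\tau=\tau_{[n]}$.

Consider a stage $I_L$ and its ancestors $[n]=I_0\supset I_1\supset\dots\supset I_L$. A context $i\in I_L$ is *selected* if $\chi_l(i)=\alpha_{I_l}$ for all $1\le l\le L$. It is *isolated* if no other context in $I_L$ has the color string $(\chi_1(i),\dots,\chi_L(i))$. An interval *has begun* if it contains the current stage or an earlier one.

**The visible class.** At stage $I_L$, define $V_L=\Pi_{I_L}$. If $I_l$ is the $j$th of the children $J_1,\dots,J_m$ of $I_{l-1}$, define
$$V_{l-1}=\bigcup_{j'<j}\Pi_{I_{l-1},j'}\ \cup\ \Big(\{(\rho_{J_1},\dots,\rho_{J_{j-1}})\}\times M_{I_l}(V_l)\times G_{I_l}\Big).\tag{3}$$
Then $V_l\subseteq\Pi_{I_l}$ for every $l$. We call $V_0$ the *visible class* of the stage.

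**Lemma 5.**

1. We have $\tau_I\in\Pi_I$ for every interval $I$, and $\log|\Pi|\le L\kappa$.
2. If $i$ is selected, then $\tau_i=y_i$. Otherwise $\tau_i\in\{b_1(i),\dots,b_L(i)\}$.
3. The visible class of stage $I_L$ is a function of the data of intervals that have begun. The visible classes of this stage and all earlier stages are unchanged if we alter $\alpha_{I_1},\dots,\alpha_{I_L}$ or the label of an isolated context in $I_L$.

It remains to control the policies omitted from (3). For an interval $I$ with children $J_1,\dots,J_m$ and $0\le j<m$, let $R_{I,j}$ be the restriction of $\bigcup_{j'>j}\Pi_{I,j'}$ to $J_{j+1}\cup\dots\cup J_m$. This set depends only on the data of intervals contained in $J_{j+1}\cup\dots\cup J_m$ that are deeper than $I$.

**Proposition 6.** Every $R_{I,j}$ is $(\kappa_j,\ n^2e^{-\lambda})$-light.

Both statements are proved in Appendix B.

## 4 Theoretical Results

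We use the optimization oracle of Syrgkanis et al. (2016a).

**Assumption 1 (Oracle access).** The learner knows the finite context space, the horizon, and an upper bound on $|\Pi|$. It accesses $\Pi$ only through at most $Q$ oracle calls in total. A call assigns an arbitrary real loss to every context–action pair. The oracle returns the full table of a policy with minimum total loss, breaking ties lexicographically.

With actions $\pm1$, a call amounts to a vector $\theta$, and the answer is the lexicographically first maximizer of $\langle\theta,\cdot\rangle$, where $+1$ precedes $-1$.

### 4.1 Guarantee for Simulating the Oracle

**Proposition 7.** Draw $\Pi$ by Algorithm 1. Suppose that at most $Q\ge1$ queries are produced in each stage. Suppose also that they are functions of the data of intervals that have begun, together with independent randomness. Then, with probability at least $1-2Qn^4e^{-\lambda}$, every query has the same answer on $\Pi$ as on the visible class of its stage.

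The proof is in Appendix C.1. We apply it to the *simulated game*, in which the oracle answers from the current visible class. Run the real and simulated games with the same randomness. By induction over the calls, they coincide on the event in Proposition 7.

### 4.2 Optimal Regret for a Known Sequence of Contexts

**Theorem 8.** For every $\varepsilon\in(0,1/6)$ there are $c_\varepsilon,C_\varepsilon>0$ with the following property. Let $T,K,Q\ge2$ and
$$C_\varepsilon\log T\,\log(QT)\le k\le T/K.$$
There is a fixed context sequence, known to the learner, such that every learner satisfying Assumption 1 has
$$\mathrm{Reg}_T\ \ge\ c_\varepsilon\,T^{2/3-\varepsilon}\left(\frac{Kk}{\log(QT)}\right)^{1/3}$$
for some class with $\log|\Pi|\le k$ and some adaptive adversary.

The proof is in Appendix C.2. For example, take $K=2$, $Q=\mathrm{poly}(T)$ and the smallest permitted $k$. Exp4 then has regret $O(\sqrt T\log T)$, while every oracle-efficient learner has regret $\Omega(T^{2/3-\varepsilon})$. More generally, for $\log N\le T/K$, regret below $c_\varepsilon T^{2/3-\varepsilon}$ on all classes of size at most $N$ requires at least $N^{1/(C_\varepsilon\log T)}/T$ calls.

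The matching upper bound comes from the random playout method of Rakhlin and Sridharan (2016), Syrgkanis et al. (2016b) and Banihashem et al. (2023). We claim no novelty for it. Appendix C.3 gives a short proof in exactly our model.

**Proposition 9.** If the context sequence is known and $\log|\Pi|\le k\le T/K$ with $k>0$, then one oracle call per round suffices for $\mathrm{Reg}_T\le3T^{2/3}(Kk)^{1/3}$ against every adaptive adversary.

In the range of Theorem 8, polynomially many calls therefore improve on one call per round by at most a factor $T^{o(1)}$.

### 4.3 Lower Bounds with Full Information

**Theorem 10.** For every $\varepsilon\in(0,1/6)$ there are $c_\varepsilon,C_\varepsilon>0$ such that the following statements hold for $K=2$ and $Q\ge2$. Each applies to every learner that satisfies Assumption 1 and observes the whole loss vector. In each, the hard class has $\log|\Pi|\le C_\varepsilon\log T\log(QT)$.

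1. *Known set.* Let $C_\varepsilon\le d\le T/2$. Suppose the learner knows the $d$ contexts that will appear, but not their order or multiplicities. Then some oblivious adversary forces $\mathrm{Reg}_T\ge c_\varepsilon d^{1/4-\varepsilon}\sqrt T$.
2. *Realizable labels.* Let $T\ge C_\varepsilon$, and suppose the learner knows the context sequence. Then some labeling by a member of $\Pi$ forces at least $c_\varepsilon T^{1/2-\varepsilon}$ mistakes in expectation.

The proof is in Appendix C.4. Part 1 also holds under bandit feedback, so the exponents in the $d^{1/4}\sqrt T$ and $T^{3/4}$ bounds of Syrgkanis et al. (2016a) are optimal. Part 2 should be compared with the $\log_2|\Pi|$ mistakes of the halving algorithm.

We now compare with earlier lower bounds. Hazan and Koren (2016) introduced the idea of a succession of good experts that an oracle cannot find ahead of time, and our chain of decoys follows that idea. Their argument needs a domain far too large to query in full. Block et al. (2022) and Haghtalab et al. (2022) adapt it to smoothed adversaries, for running times below a fixed power of the domain size. Attias et al. (2025) prove transductive query lower bounds that are linear in $T$. Our bounds allow any polynomial number of calls, each involving the entire domain.

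There is no conflict with $\sqrt T$ guarantees for linear bandits (Bubeck et al., 2012; Wei, 2026). Those depend on the dimension, which is polynomial in $T$ when our instances are written as linear bandits.

## 5 Conclusion

Announcing the contexts does not make an optimization oracle as powerful as exponential weights. For oracle-efficient contextual bandits against adaptive adversaries, the optimal exponent of $T$ is $2/3$ for a known sequence and $3/4$ for a known set.

Our bounds leave a factor $T^{\varepsilon}$, which comes from a constant lost at each level of the recursion. The proof of Theorem 8 uses both the order of the contexts and the adversary's reaction to exploration. It makes no claim about i.i.d. contexts, or about oblivious adversaries with a known sequence.

## Appendix A. Proofs for Section 2

**Proof of Lemma 2.**

*Part 1.* Let $E=\{\langle\theta,g\rangle>\Lambda_r(\theta)\}$, and assume $\mu_0(E)>0$. The conditional mean $v=\mathbb E[g\mid E]$ satisfies $\langle\theta,v\rangle>\Lambda_r(\theta)$, so $D(v)>r$. Subadditivity of entropy gives
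$$D(v)\le\mathrm{KL}\big(\mu_0(\cdot\mid E)\,\|\,\mu_0\big)=\log\frac1{\mu_0(E)}.$$

*Part 2.* Let $v$ attain $\Lambda_r(\theta)$, and let $\sigma\in\{\pm1\}^S$ satisfy $\langle\theta,\sigma\rangle=\|\theta\|_1$. Put $v'=(1-1/n)v+\sigma/n$. Convexity gives $D(v')\le r+1\le\kappa$.

Set $Z=\|\theta\|_1-\langle\theta,g\rangle\ge0$ and $z=\|\theta\|_1-\Lambda_r(\theta)\ge0$. Under $\mu_{v'}$, the mean of $Z$ is $(1-1/n)z$. Hence
$$\mu_{v'}(Z\le z)\ge1/n.$$
This follows from Markov's inequality if $z>0$, and from $Z=0$ almost surely if $z=0$.

The log-likelihood ratio of $\mu_{v'}$ to $\mu_0$ is $W=\sum_iW_i$, where $W_i=\log(1+v_i'g_i)\le1$. The inequality $w\log^2w\le(w-1)^2$ gives $\mathbb E_{v'}W_i^2\le(v_i')^2$. Since $e^x\le1+x+x^2$ for $x\le1$, every $u\in[0,1]$ satisfies
$$\mathbb E_{v'}e^{uW}\le\exp\big(uD(v')+u^2\|v'\|^2\big)\le\exp\big(u(r+1)+2u^2\kappa\big).$$
Taking $u=s/(4\kappa)$ yields
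$$\mu_{v'}(W>r+1+s)\le e^{-s^2/(8\kappa)}=e^{-6\lambda}\le\frac1{2n}.$$
Therefore
$$\mu_0(Z\le z)\ge\mathbb E_{v'}\big[e^{-W}\mathbf 1\{Z\le z,\ W\le r+1+s\}\big]\ge\frac{e^{-r-s-1}}{2n}.\qquad\blacksquare$$

**Proof of Proposition 3.** Part 1 follows from Lemma 2(1) and a union bound over the list.

For part 2, the list must meet every set $\{g:\langle\theta,g\rangle\ge\Lambda_r(\theta)\}$. These sets are intersections of halfspaces with the cube. By the Sauer–Shelah lemma, there are at most $(2^n+1)^{n+1}\le e^{3n^2}$ of them. By Lemma 2(2), the list misses any given one with probability at most
$$\exp\Big(-\tfrac12e^{r+2s}\cdot\frac{e^{-r-s-1}}{2n}\Big)\le\exp\Big(-\frac{e^s}{11n}\Big).$$
Since $e^s\ge(2n)^{10}e^\lambda$, we have $e^s/(11n)\ge3n^2+\lambda$. A union bound completes the proof. $\blacksquare$

**Proof of Proposition 4.** Fix $\theta$. If it has at most $s$ nonzero entries, then $\Lambda_s(\theta)=\|\theta\|_1$ and there is nothing to prove.

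Otherwise, we clip the large coordinates, as in the analysis of Rademacher sums by Montgomery-Smith (1990). By continuity, there is $\eta>0$ such that the projection $v$ of $\theta/\eta$ onto $[-1,1]^S$ has $\|v\|^2=s$. Then $D(v)\le s$. For any sign vector $z$, the projection inequality $\langle\theta/\eta-v,z-v\rangle\le0$ gives
$$\langle\theta,z\rangle\le\langle\theta,v\rangle+\eta\big(\langle v,z\rangle-s\big)\le\Lambda_s(\theta)+\eta\big(\langle v,z\rangle-s\big).$$
It therefore suffices to show $h_{M(A)}(v)\le s$.

Fix a color $a$ and put $v^a_i=v_i\mathbf 1\{\chi(i)=a\}$. Then
$$\max_{z\in A}\langle v,M_a(z)\rangle=\sum_{i:\chi(i)\ne a}v_ib(i)+h_A(v^a).\tag{4}$$
We use three estimates.

- By Hoeffding's inequality conditional on $\chi$, the sum in (4) exceeds $s/2$ with probability at most $e^{-s/8}\le e^{-\lambda}$.
- The variable $\|v^a\|^2$ is a sum of independent $[0,1]$-valued terms and has mean $s/f$. By Chernoff's bound, it exceeds $2s/f$ with probability at most $e^{-s/(3f)}=e^{-\lambda}$.
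- Since $A$ is independent of $\chi$, lightness and (2) give $h_A(v^a)\le\sqrt{2\kappa}\|v^a\|$, except with probability at most $\beta$.

Outside these three events, (4) is at most $s/2+\sqrt{4\kappa s/f}$, which equals $s$ by (1). A union bound over the $f$ colors completes the proof. $\blacksquare$

## Appendix B. Proofs for Section 3

**Proof of Lemma 5.**

*Part 1.* If $\tau_J\in\Pi_J$, then $\rho_J\in M_J(\Pi_J)$. Induction therefore gives $\tau_I\in\Pi_{I,m}$. For the size,
$$|\Pi_I|\le mf\,e^{\kappa_1+2s}\max_j|\Pi_{J_j}|\le\tfrac12e^\kappa\max_j|\Pi_{J_j}|,$$
because $\kappa_1+2s=\kappa-3s$ and $2mf\le e^{3s}$. Each stage has two policies, so $|\Pi|\le e^{L\kappa}$.

*Part 2.* Unrolling the recursion gives $\tau_i=b_l(i)$ at the first depth $l$ with $\chi_l(i)\ne\alpha_{I_l}$. If there is no such depth, it gives $\tau_i=y_i$.

*Part 3.* The recursion (3) uses only the data of intervals lying entirely before $I_L$, the colors, backgrounds and decoys of $I_1,\dots,I_L$, and the labels in $I_L$. In particular, it uses $\alpha_J$ only when $J$ lies entirely before the current stage. Thus none of $\alpha_{I_1},\dots,\alpha_{I_L}$ is used at this stage or earlier.

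The labels in $I_L$ are not used at earlier stages. At the current stage, they enter a member of $V_0$ only through $\pm y|_{I_L}$, diluted with some colors $a_1,\dots,a_L$. Only the labels of contexts with that exact color string survive. If $i$ is isolated, flipping $y_i$ exchanges the two choices of sign for the color string of $i$ and affects nothing else. The set $V_0$ is unchanged. $\blacksquare$

**Proof of Proposition 6.** Put $\beta_l=(4mf)^{L-l}e^{-\lambda}$. We prove by downward induction that, for $I$ of depth $l$, the set $\Pi_I$ is $(\kappa,\beta_l)$-light and, if $l<L$, each $R_{I,j}$ is $(\kappa_j,\beta_l)$-light.

For a stage, Lemma 2(1) bounds the failure probability by $2e^{-\kappa}\le\beta_L$.

Now let $I$ have depth $l-1$. The set $R_{I,j}$ is the union over $j'>j$ of the products
$$\{(\rho_{J_{j+1}},\dots,\rho_{J_{j'-1}})\}\times M_{J_{j'}}(\Pi_{J_{j'}})\times G_{J_{j'}}.$$
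Factors on an empty index set contribute zero. The others satisfy the following bounds.

- The first factor is a uniform sign vector. Indeed, conditional on all $\chi$'s and $\alpha$'s, its coordinates are distinct independent background signs or labels. By Lemma 2(1), it is $(s,e^{-s})$-light.
- The class $\Pi_{J_{j'}}$ is independent of the depth-$l$ colors and backgrounds. By the induction hypothesis and Proposition 4, the second factor is $(s,f(\beta_l+2e^{-\lambda}))$-light.
- By Proposition 3(1), the third factor is $(\kappa_{j'}+3s,e^{-s})$-light.

The levels add by (2), and their sum is $\kappa_{j'}+5s\le\kappa_j$. A union bound over the factors and over $j'$ gives failure probability at most
$$m\big[2e^{-s}+f(\beta_l+2e^{-\lambda})\big]\le4mf\beta_l=\beta_{l-1}.$$
Since $\Pi_I=R_{I,0}$, the induction is complete. Finally, $\beta_l\le\beta_0=4^Ln\,e^{-\lambda}\le n^2e^{-\lambda}$. $\blacksquare$

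## Appendix C. Proofs for Section 4

### C.1 Proof of Proposition 7

*Ties.* Replace each query $\theta$ by $\theta+\delta(2^{-1},\dots,2^{-n})$. Here $\delta$ is half the smallest nonzero gap between values of $\langle\theta,\cdot\rangle$ on the cube, or $1$ if $\theta=0$. The new vector gives distinct values to all sign vectors. On any class, its maximizer is the oracle's answer to the original query. Since $V_0\subseteq\Pi$, it suffices to prove $h_{V_0}(\theta)=h_\Pi(\theta)$ for the modified queries.

*The good event.* There are at most $n$ intervals. By Proposition 3(2), except with probability $ne^{-\lambda}$, every interval $J$ that is a $j$th child with $j<m$ satisfies
$$h_{G_J}\ge\Lambda_{\kappa_j}\quad\text{everywhere}.\tag{5}$$

Fix a stage with ancestors $I_0\supset\dots\supset I_L$, and fix a query $\theta$ made in that stage. For $w\in[f]^l$, define $\theta^w\in\mathbb R^{I_l}$ by
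$$\theta^w_i=\theta_i\,\mathbf 1\{(\chi_1(i),\dots,\chi_l(i))=w\}.$$
For the empty string, $\theta^w=\theta$. All these vectors are functions of the data of intervals that have begun and the independent randomness.

Suppose $I_l$ is the $j$th child of $I_{l-1}$, with $j<m$. The set $R_{I_{l-1},j}$ depends only on intervals that have not begun, so it is independent of these vectors. By Proposition 6, for each $w\in[f]^{l-1}$,
$$h_{R_{I_{l-1},j}}\big(\theta^w|_{I_l^+}\big)\le\Lambda_{\kappa_j}\big(\theta^w|_{I_l^+}\big),\tag{6}$$
except with probability $n^2e^{-\lambda}$. There are at most $n$ stages, $Q$ queries per stage, and $n$ pairs $(l,w)$. Hence (5) and every instance of (6) hold with probability at least $1-2Qn^4e^{-\lambda}$.

*Equality of the maxima.* On this event, we show by downward induction that
$$h_{V_l}(\theta^w)=h_{\Pi_{I_l}}(\theta^w)\qquad\text{for all }w\in[f]^l.$$
This is immediate for $l=L$. Assume it holds at depth $l$. Let $I_l$ be the $j$th child of $I_{l-1}$, and take $w\in[f]^{l-1}$. For any nonempty $A\subseteq\{\pm1\}^{I_l}$,
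$$h_{M_{I_l}(A)}(\theta^w|_{I_l})=\max_{a\in[f]}\Big[\sum_{i\in I_l:\,\chi_l(i)\ne a}\theta_i^wb_l(i)+h_A(\theta^{(w,a)})\Big].$$
The right side is the same for $A=V_l$ and $A=\Pi_{I_l}$. By (3), the set $V_{l-1}$ therefore attains the maximum of $\langle\theta^w,\cdot\rangle$ over $\bigcup_{j'\le j}\Pi_{I_{l-1},j'}$.

A member of $\Pi_{I_{l-1},j'}$ with $j'>j$ has the form $(\rho_{J_1},\dots,\rho_{J_j},z)$, where $z\in R_{I_{l-1},j}$. By (5) and (6), we can replace $z$ by some $g\in G_{I_l}$ without decreasing the value. The resulting vector lies in $\Pi_{I_{l-1},j}$, because $\rho_{J_j}\in M_{J_j}(\Pi_{J_j})$. This proves the claim at depth $l-1$. The case $l=0$ is the proposition. $\blacksquare$

### C.2 Proof of Theorem 8

**Step 1: Parameters.** Put $B=mf^2=6400m^3$. Choose $m=m(\varepsilon)\ge2$ large enough that
$$40m^2\ge B^{2/3-\varepsilon/2}.\tag{7}$$
Set $\lambda=\log(4QT^6)\le8\log(QT)$, so that $\kappa=1200m^2\lambda$. Choose $C_\varepsilon$ large enough that, for all $T,Q\ge2$,
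$$k_0:=C_\varepsilon\log T\log(QT)\ge\max\{2B,\ (\kappa+1)\log T\}.$$

Let $P=\lfloor K/2\rfloor$ and $p=\lfloor k/k_0\rfloor$. Both are at least $1$, and $pP\le Kk/k_0\le T/(2B)$. Let $L\ge1$ be the largest integer with $2pPB^L\le T$, and put
$$n=(mf)^L,\qquad H=2Pf^L.$$
Then $n\le T$, $L\le\log T$ and $\lambda\ge\log(2n)$. The game consists of $p$ epochs, each with $nH=2PB^L$ rounds.

**Step 2: One epoch.** Draw $P$ independent copies $(\Pi^q,\tau^q)$ of Algorithm 1. Name $2P$ of the actions $(q,\sigma)$, where $q\in[P]$ and $\sigma\in\{\pm1\}$, with $(q,+1)$ preceding $(q,-1)$. For each $q$ and each $z\in\Pi^q$, the epoch's class contains the policy $i\mapsto(q,z_i)$. A call to its oracle can be answered by making one call to each copy and comparing the results.

The contexts $1,\dots,n$ appear in order, each for a block of $H$ consecutive rounds. Call $(i,q)$ *live* if, in copy $q$, the context $i$ is isolated and
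$$b_1(i)=\dots=b_L(i)=:b.$$
For a live pair, call $(q,-b)$ the *risky action*. Like a taste in the apple tasting problem (Helmbold et al., 2000), playing it is the only way to observe the label.

During block $i$, the risky action has loss $0$ if $y_i=-b$ and loss $1$ if $y_i=b$, where $y_i$ is the label in copy $q$. This holds up to and including the first round of the block in which the learner plays it. Afterwards its loss is $1/4$. Every other loss is $1/4$. The loss vector depends only on the instance and the learner's earlier actions, so this is a valid adaptive adversary.

**Step 3: Regret in the simulated game.** Replace each copy's oracle by the oracle of its visible class. We compare the learner with the average of the $P$ planted policies $i\mapsto(q,\tau^q_i)$. Subtract $1/4$ from all losses, so that only risky actions contribute.

Fix $(i,q)$, and let $I_1\supset\dots\supset I_L$ be the intervals containing $i$. Condition on all randomness, including the learner's, except
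$$y_i,\ \alpha_{I_1},\dots,\alpha_{I_L}\quad\text{in copy }q.\tag{8}$$
These variables remain independent and uniform. The conditioning determines whether $(i,q)$ is live. Suppose that it is.

By Lemma 5(3), the variables (8) affect no visible class up to the end of block $i$. They also affect no observed loss before the learner plays this risky action in block $i$. The conditioning therefore determines whether the learner plays it during the block.

By Lemma 5(2), the $q$th planted policy plays the risky action exactly when $i$ is selected and $y_i=-b$. This event has conditional probability $f^{-L}/2$. In particular, that policy's shifted loss in the block is never positive. There are two cases.

- *The learner plays the risky action.* Only its first play has nonzero shifted loss. The conditional expectation of that loss is $\frac12(-\frac14)+\frac12(\frac34)=\frac14$.
- *The learner does not play it.* The action is never neutralized. The $q$th planted policy, which has weight $1/P$, contributes expected regret
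$$\frac1P\cdot\frac{f^{-L}}2\cdot\frac H4=\frac14.$$

Thus every live pair contributes at least $1/4$. A pair is live with probability
$$2^{1-L}(1-f^{-L})^{f^L-1}\ge2^{1-L}/e.$$
The expected regret of the simulated epoch is therefore at least
$$\frac14\,Pn\,\frac{2^{1-L}}e=\frac P{2e}(40m^2)^L.$$

**Step 4: The real game.** In the simulated game, the queries to copy $q$ depend only on the data of its intervals that have begun, the other copies, and the learner's randomness. Proposition 7 therefore applies to each copy. The real and simulated epochs differ with probability at most $2PQn^4e^{-\lambda}\le1/(2T)$.

Realized regret lies in $[-T,T]$, so the two expectations differ by at most $1$. Since $40m^2\ge160$, the real epoch has expected regret at least
$$\frac P7(40m^2)^L.\tag{9}$$

**Step 5: All epochs.** Run $p$ independent epochs on disjoint sets of contexts, and let $\Pi$ be the product of their classes. Fill the remaining rounds with a fixed context and zero losses. By Lemma 5(1),
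$$\log|\Pi|\le p(\log P+L\kappa)\le pk_0\le k.$$

The oracle for a product class, including its tie-breaking, decomposes over the factors. For any one epoch, we may therefore regard the other epochs as part of the learner, counting earlier calls as calls in its first stage. Thus (9) holds for each epoch.

Choose one planted policy uniformly and independently in each epoch. Their concatenation belongs to $\Pi$. Averaging over these choices and the instances gives a fixed class, adversary and comparator with
$$\mathrm{Reg}_T\ge\frac{pP}7(40m^2)^L\ge\frac{pP}7\Big(\frac T{2BpP}\Big)^{2/3-\varepsilon/2}\ge\frac{(pP)^{1/3}}{14B}\,T^{2/3-\varepsilon/2}.$$
The second inequality uses (7) and the maximality of $L$. Finally, $pP\ge Kk/(6k_0)$ and $(\log T)^{1/3}=O_\varepsilon(T^{\varepsilon/2})$, which gives the stated bound. $\blacksquare$

### C.3 Proof of Proposition 9

Let $\gamma=(Kk/T)^{1/3}\le1$. Let $\zeta_1,\dots,\zeta_T$ be independent vectors in $\mathbb R^K$. Each equals $(K/\gamma)\mathbf e_a$ with probability $\gamma/K$ for each action $a$, and equals zero otherwise.

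In round $t$, draw fresh $\zeta$'s and call the oracle to obtain a policy $\pi_t$ minimizing
$$F_t(\pi)=\sum_{u<t}\hat\ell_u(\pi(x_u))+\sum_{u>t}\zeta_u(\pi(x_u)).$$
With probability $1-\gamma$, play $\pi_t(x_t)$ and set $\hat\ell_t=0$. Otherwise play a uniform action $A_t$. In that case, set $\hat\ell_t=(K/\gamma)\mathbf e_{A_t}$ with probability $\ell_t(A_t)$, and set $\hat\ell_t=0$ with the remaining probability. The estimate $\hat\ell_t$ is conditionally unbiased.

Condition on the past and on $\ell_t$. Let $p_t$ be the law of $\pi_t(x_t)$, and define
$$\phi_t(v)=\mathbb E_\zeta\min_\pi\big[F_t(\pi)+v(\pi(x_t))\big],\qquad \Delta_t(v)=\phi_t(0)+\langle p_t,v\rangle-\phi_t(v).$$
Substituting $\pi_t$ into the minimum shows that $\Delta_t\ge0$, and clearly $\Delta_t(0)=0$. Each nonzero value is no more likely under $\hat\ell_t$ than under $\zeta_t$. Hence $\mathbb E\Delta_t(\hat\ell_t)\le\mathbb E\Delta_t(\zeta_t)$, which rearranges to
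$$\langle p_t,\ell_t\rangle\le\mathbb E\phi_t(\hat\ell_t)-\mathbb E\phi_t(\zeta_t)+1.$$
For $t\ge2$, the conditional expectation $\mathbb E\phi_t(\zeta_t)$ equals $\phi_{t-1}(\hat\ell_{t-1})$. Summing gives
$$\mathbb E\sum_t\langle p_t,\ell_t\rangle\le\mathbb E\min_\pi\sum_t\hat\ell_t(\pi(x_t))+\mathbb E\max_\pi\sum_t\big(1-\zeta_t(\pi(x_t))\big).$$

The first term on the right is at most $\min_\pi\mathbb E\sum_t\ell_t(\pi(x_t))$. Each $\zeta_t(a)$ is nonnegative, with mean $1$ and second moment $K/\gamma$. Thus $\mathbb Ee^{u(1-\zeta_t(a))}\le e^{u^2K/(2\gamma)}$ for $u\ge0$, and the second term is at most $\sqrt{2KTk/\gamma}$. Exploration costs at most $\gamma T$. The total is at most $(1+\sqrt2)T^{2/3}(Kk)^{1/3}$. $\blacksquare$

### C.4 Proof of Theorem 10

For part 2, put $d=T$. Choose $m=m(\varepsilon)\ge2$ with $m\ge(80m^2)^{1/2-\varepsilon}$. Let $L\ge1$ be the largest integer with $n=(80m^2)^L\le d$. Then
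$$m^L\ge n^{1/2-\varepsilon}=\Omega_\varepsilon(d^{1/2-\varepsilon}).\tag{10}$$
Take $\lambda=\log(4QT^6)$ and draw $(\Pi,\tau)$ by Algorithm 1. Extend all policies by $+1$ on contexts beyond $n$. Lemma 5(1) gives the required bound on $\log|\Pi|$.

Call a stage *good* if it contains exactly one selected context. This has probability $(1-f^{-L})^{f^L-1}\ge1/e$. The selected context $i$ of a good stage is isolated and satisfies $\tau_i=y_i$.

In both games below, everything shown during a stage is a function of the data of intervals that have begun and independent noise. By Proposition 7, passing between the real and simulated games changes the expected regret over the $m^L$ stages by at most $1$.

*Part 1.* We use the repetition argument of Ben-David et al. (2009). Devote
$$H=\lfloor T/(2m^L)\rfloor\ge T/(4m^L)$$
rounds to each stage. In a good stage, repeat its selected context $i$ with independent labels $Y_t\in\{\pm1\}$ of mean $\delta y_i$, where $\delta=1/(4\sqrt H)$. The loss is $\mathbf 1\{A_t\ne Y_t\}$. In any other stage, show context $1$ with zero losses. At least $T/2\ge d$ rounds remain, and we use them to show every context with zero losses. This adversary is oblivious.

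Consider a good stage in the simulated game. By Lemma 5(3), the learner's only information about $y_i$ during the stage comes from at most $H$ labels. The KL divergence between their laws under $y_i=1$ and $y_i=-1$ is at most
$$H\delta\log\frac{1+\delta}{1-\delta}\le4H\delta^2=\frac14.$$
Pinsker's inequality gives $\mathbb P(A_t\ne y_i)\ge1/4$ in each round. Each such error costs $\delta$ in expectation relative to $\tau$. The expected simulated regret is therefore at least
$$\frac{m^L}e\cdot\frac{H\delta}4\ge\frac{\sqrt{m^LT}}{32e}.$$

*Part 2.* Present the contexts $1,\dots,T$ in order, with labels $\tau_1,\dots,\tau_T$. Let $i$ be the selected context of a good stage. Neither the earlier labels nor the visible classes up to that stage depend on $y_i$. The learner therefore errs on $i$ with probability $1/2$ in the simulated game. Its expected number of mistakes is at least $m^L/(2e)$.

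In each part, subtract $1$ to return to the real game and apply (10). The subtraction is absorbed by taking $C_\varepsilon$ large enough. Averaging then gives a fixed class and a fixed sequence with the stated lower bound. $\blacksquare$
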